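# The Price of Robustness for Kernel Exponential Families

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kanamori, Yokoyama and Kawashima proved that a kernel exponential family with bounded kernel and bounded parameter norm can be estimated from $\varepsilon$-contaminated data with total variation error $O(\varepsilon+n^{-1/4})$. Many such families can be estimated faster from clean data, and one might expect that the clean rate can replace $n^{-1/4}$. We show that it cannot, and we determine how much improvement is possible. If the clean rate is $n^{-a}$ with $1/4<a\le 1/2$, then the error $\varepsilon+n^{-3a/(4a+2)}$ is attainable up to a logarithm. For every such $a$, there is a kernel for which this exponent is optimal, even under Huber contamination. In particular, a family with the parametric rate on clean data can have robust exponent $3/8$. In terms of sample size, suppose that $m$ clean observations give accuracy $\delta\ge\varepsilon$ on the ball of radius $r$, with $\varepsilon m\gtrsim r^2$. Up to logarithms, contamination then costs at most $(r\varepsilon m)^{2/3}/\delta^2$ additional observations, and this is sharp.

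## 1 Introduction

Risk bounds in robust statistics usually have two terms, the error on clean data and the bias caused by contamination. In such a bound, contamination is harmless as long as its bias is below the sampling error. We show that this picture fails for kernel exponential families, and we determine by how much.

### 1.1 Background

A kernel exponential family has its log-densities in a reproducing kernel Hilbert space (RKHS) [1, 2]. Kanamori, Yokoyama and Kawashima [3] estimate it by minimizing a smoothed total variation (STV) distance. For a kernel bounded by one and a parameter of norm at most $r$, their estimator has total variation (TV) error of order $\varepsilon+(r^2/n)^{1/4}$. Thus $r^2/\varepsilon^4$ observations suffice for error $O(\varepsilon)$.

This bound is the same for every kernel and base measure. Suppose that a particular family needs only $m\ll r^2/\varepsilon^4$ clean observations for error $\varepsilon$. The general lower bound of Chen, Gao and Ren [4] is the clean risk plus a modulus of continuity, which is $O(\varepsilon)$ for the TV loss. It leaves open that $O(m)$ contaminated observations are enough.

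We prove that, for $m\gtrsim r^2/\varepsilon$, the worst-case number of contaminated observations is
$$
m^{2/3}\left(\frac{r^2}{\varepsilon^4}\right)^{1/3}
$$
up to logarithms. On a logarithmic scale, the bound of [3] can therefore be moved two thirds of the way to the clean sample size, and no further. The lower bound already holds for the linear kernel. The upper bound holds for every bounded kernel, base measure and parameter set in the ball, with universal constants.

### 1.2 Related Works

**Minimax Rates under Contamination.** Chen, Gao and Ren [5] bound the contaminated TV risk by $\varepsilon$ plus a term given by the TV metric entropy. This matches the lower bound of [4] when the same entropy determines the clean risk, as it does for Hölder densities. In our examples it does not, and the lower bound of [4] is too small by a power of $n$.

**Learnability with and without Contamination.** The closest work is that of Ben-David, Bie, Kamath and Lechner [6]. They construct a learnable class whose members are identified by rare atoms. The class becomes unlearnable when these atoms can be deleted, so no general reduction from TV contamination to clean data exists. For additive contamination they give a reduction that enumerates subsamples and selects among the resulting estimates. Vallinayagam, Pensia and Jog [7] show that the sample complexity of a two-point test can jump polynomially when contamination cancels a rare informative symbol.

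Our lower bound uses the same mechanism as [6, 7]: contamination erases a rare informative event. The new question is how much information such an event can carry when the kernel is bounded. Our upper bound follows the list-and-select plan of [6], but it also handles deletions. For $N$ outliers, the logarithm of our list size grows like $N^{2/3}$, whereas enumerating their positions costs at least order $N$.

**Tools.** We use Maurey's sampling argument [8], the regret bound for online gradient descent [9], minimum distance selection [10, 11], and the methods of Assouad and Fano [12]. Obtaining a draw from one distribution by many draws from another is a standard idea in channel simulation [13].

**Organization.** Section 2 fixes notation. Section 3 gives the lower bound and Section 4 the upper bound. Section 5 derives convergence rates for a fixed kernel, and Section 6 lists open questions. Proofs are in the Appendix.

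## 2 Minimax Risks for Kernel Exponential Families

### 2.1 Notations and Definitions

We assume the following throughout.

**Assumption (A).** The base measure $\mu$ is a probability measure on $\mathcal X$. The kernel $k$ is measurable, $\sup_xk(x,x)\le1$, and its RKHS $\mathcal H$ is separable.

Write $k_x=k(x,\cdot)$ and $\mathcal H_r=\{f\in\mathcal H:\|f\|\le r\}$. For $f\in\mathcal H$, let $P_f$ have the $\mu$-density
$$
p_f=e^{f-A(f)},\qquad A(f)=\log\int e^f\,\mathrm d\mu .
$$
A *model* consists of $\mu$, $k$ and a nonempty set $\Theta\subset\mathcal H_r$. Its minimax risk is
$$
R_n(\varepsilon)=\inf_{\widehat P}\ \sup_{f\in\Theta}\ \sup_{Q:\,\mathrm{TV}(Q,P_f)\le\varepsilon}\mathbb E\,\mathrm{TV}(\widehat P,P_f).
$$
Here $\widehat P$ is any possibly randomized estimator based on $n$ i.i.d. observations from $Q$. The risk $R^{\mathrm{Hub}}_n(\varepsilon)\le R_n(\varepsilon)$ is defined by allowing only Huber contamination, that is, $Q\ge(1-\varepsilon)P_f$. The sample complexity is
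$$
n(\delta,\varepsilon)=\min\{n\ge1:R_n(\varepsilon)\le\delta\}.
$$
We put $L=\log(e/\varepsilon)$. The letters $c$ and $C$ denote universal constants with $0<c\le1\le C$.

### 2.2 Known Bounds

Integrating the tail bounds in [3, Section 4] gives
$$
R_n(\varepsilon)\lesssim\varepsilon+(r^2/n)^{1/4},\qquad\text{and}\qquad R_n(\varepsilon)\lesssim\varepsilon+\sqrt{d/n}\ \text{ if }\dim\mathcal H=d. \tag{1}
$$
We use (1) only for comparison. The next lemma is [11, Theorem 6.3], combined with Hoeffding's maximal inequality and the triangle inequality.

**Lemma 1.** Given distributions $P_1,\dots,P_M$ and $\ell$ i.i.d. observations from $Q$, the minimum distance rule selects $\widehat P$ among them such that, for every $P$,
$$
\mathbb E\,\mathrm{TV}(\widehat P,P)\le3\min_j\mathrm{TV}(P_j,P)+4\,\mathrm{TV}(P,Q)+\sqrt{2\log(2M^2)/\ell}.
$$

Along the segment $f_s=g+sv$, we have $\partial_sp_{f_s}=(v-\mathbb E_{P_{f_s}}v)p_{f_s}$. Hence
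$$
\mathrm{TV}(P_{g+v},P_g)\le\int_0^1\mathbb E_{P_{f_s}}|v|\,\mathrm ds. \tag{2}
$$

## 3 Lower Bounds for the Linear Kernel

The proofs for this section are in Appendix A.

### 3.1 A Model on Two Spheres

Let $r>0$ and $0<\varepsilon\le\delta$, and let $d$ be an integer with
$$
r^2\le d\le\frac{r^2}{4\delta^2}. \tag{3}
$$
Let $\nu$ be uniform on $\{\pm e_1,\dots,\pm e_d\}$ if $r\le1$, and uniform on $\{\pm d^{-1/2}\}^d$ if $r>1$. Put
$$
w=\varepsilon\sqrt d/r,\qquad\gamma=\delta\sqrt d/r,
$$
so that $w\le\gamma\le1/2$. To sample from $\mu$, draw $Z\sim\nu$, and return $Z$ with probability $w$ and $\gamma Z$ otherwise. The *two-sphere model* has this base measure, the kernel $k(x,x')=x\cdot x'$, and $\Theta=\mathcal H_r$.

**Proposition 2.** In the two-sphere model, for every $n$,
$$
R_n(0)\le C\delta\min\left\{1,\sqrt{\frac{d^{3/2}}{r\varepsilon n}}\right\},\qquad R_n(\varepsilon)\ge c\min\left\{\delta,\sqrt{\frac dn}\right\}.
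$$
If $r\le1$, the second bound also holds for $R_n^{\mathrm{Hub}}(\varepsilon)$.

The interesting case is $\gamma^2\ll w\le\gamma$. Then the inner sphere accounts for the TV distance between members of the model, while the outer sphere carries most of the Fisher information. Contamination of size $\varepsilon$ makes the outer sphere uninformative.

**Remark 1.** For $d/\delta^2\le n\le d/\varepsilon^2$, Proposition 2 matches the finite-dimensional bound in (1). The STV estimator is therefore minimax optimal on this model, although the clean risk is only $O(\gamma/\sqrt w)$ times as large.

### 3.2 Sample Complexity

**Theorem 3.** For every $\kappa\ge1$ there is a constant $C_\kappa$ with the following property. Let $r\ge1$ and $0<\varepsilon\le\delta$, and let $m$ be an integer with
$$
C_\kappa r^2\le\varepsilon m\le\frac{r^2}{C_\kappa\delta^3}.
$$
Then some model with the linear kernel and $\Theta=\mathcal H_r$ satisfies
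$$
n(\delta,0)\le m,\qquad n(\kappa\delta,\varepsilon)\ge\frac{(r\varepsilon m)^{2/3}}{C_\kappa\delta^2}.
$$
For $r=1$, Huber contamination suffices.

Since $\kappa$ is arbitrary, no constant-factor loss of accuracy avoids this cost. For $\delta=\varepsilon$, the theorem covers the whole range from $m\asymp r^2/\varepsilon$ to the general bound $m\asymp r^2/\varepsilon^4$.

## 4 Upper Bounds for Every Bounded Kernel

The proofs for this section are in Appendix B. Let $r\ge1$, and put
$$
N=\varepsilon m+L,\qquad K=(rN)^{2/3}L^{1/3}+r\sqrt N .
$$

### 4.1 Repairing the Sufficient Statistic

**Proposition 4.** Let $\Theta\subset\mathcal H_r$ be finite and $0<\varepsilon\le1/2$. There is a randomized map from $m$ observations to a list $g_1,\dots,g_M\in\Theta$, with $\log M\le CK$, that has the following property. If $f\in\Theta$ and the observations are i.i.d. from a distribution within TV distance $\varepsilon$ of $P_f$, then
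$$
\mathbb E\min_j\mathrm{TV}(P_{g_j},P_f)\le2R_m(0)+3\varepsilon .
$$

The exponent $2/3$ arises as follows. A posterior distribution depends on clean data only through $\sum_ik_{X_i}$, and about $N$ terms of this sum have been altered. Guessing $j$ of the alterations and rescaling them restores the sum up to an error $N/\sqrt j$. The guess costs about $jL$ nats, and the remaining error changes the log-posterior by about $rN/\sqrt j$. Balancing these two costs gives $K$.

### 4.2 Risk Bounds

**Theorem 5.** For every model with $\Theta\subset\mathcal H_r$, every $0<\varepsilon\le1/4$ and every $1\le m\le n/2$,
$$
R_n(\varepsilon)\le6R_m(0)+27\varepsilon+C\sqrt{K/n}.
$$

If $\varepsilon m\ge\max\{r^2,L\}$, then $N\le2\varepsilon m$ and $r\sqrt N\le(rN)^{2/3}$. This gives the counterpart of Theorem 3.

**Corollary 6.** Suppose that $n(\delta,0)\le m$, that $\varepsilon\le\min\{\delta,1/4\}$, and that $\varepsilon m\ge\max\{r^2,L\}$. Then
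$$
n(34\delta,\varepsilon)\le2m+C\,\frac{(r\varepsilon m)^{2/3}L^{1/3}}{\delta^2}.
$$

By Theorem 3, the powers of $r$, $\varepsilon$, $m$ and $\delta$ in the second term are all optimal. For general parameter sets, even the power of the logarithm is optimal. When $r=1$, $\delta=\varepsilon$ and $m\asymp L/\varepsilon^2$, Corollary 6 gives $O(L/\varepsilon^{8/3})$, and this is attained.

**Proposition 7.** For every $\kappa\ge1$, there are arbitrarily small $\varepsilon$ and models with finite $\Theta\subset\mathcal H_1$ such that
$$
n(\varepsilon,0)\le CL/\varepsilon^2,\qquad n(\kappa\varepsilon,\varepsilon)\ge c\kappa^{-2}L/\varepsilon^{8/3}.
$$

## 5 Convergence Rates for a Fixed Kernel

The model in Theorem 3 depends on $\varepsilon$ and $m$. We now fix one model and let both $n$ and $\varepsilon$ vary. The proofs are in Appendix C. For $1/4<a\le1/2$, put
$$
b=\frac{3a}{4a+2},\qquad\Delta_a(n,\varepsilon)=\left(\frac{\varepsilon^2}{n^3}\right)^{a/(6a+2)} .
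$$
We have $\Delta_a\ge\max\{\varepsilon,n^{-a}\}$ exactly when
$$
n^{1/2-3a}\le\varepsilon\le n^{-b}. \tag{4}
$$

**Theorem 8.** Let $1/4<a\le1/2$.

(i) Suppose that a model satisfies $R_m(0)\le C_0m^{-a}$ for all $m$. Then, for every $n\ge2$, there is an estimator that does not depend on $\varepsilon$ and whose worst-case risk, for every $\varepsilon$, is at most
$$
C_1\left(\varepsilon+\big(n^{-a}+\Delta_a(n,\varepsilon)\big)\sqrt{\log n}\right).
$$
The constant $C_1$ depends only on $C_0$ and $r$.

(ii) There is a model with $\Theta=\mathcal H_1$ such that, for all $n\ge2$ and all $\varepsilon$ satisfying (4),
$$
R_n(0)\le Cn^{-a},\qquad R_n^{\mathrm{Hub}}(\varepsilon)\ge\frac{c\,\Delta_a(n,\varepsilon)}{\log^8n}.
$$

**Corollary 9.** Every model with $R_n(0)=O(n^{-a})$ satisfies $R_n(\varepsilon)=O(\varepsilon+n^{-b}\log n)$. For the model in Theorem 8(ii), the bound $R^{\mathrm{Hub}}_n(\varepsilon)=O(\varepsilon+n^{-b'})$ is false for every $b'>b$.

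**Table 1.** Exponents of $1/n$ in the term added to $\varepsilon$.

| Clean exponent $a$ | Guarantee (1) | Optimal guarantee $b$ |
|:---:|:---:|:---:|
| $1/2$ | $1/4$ | $3/8$ |
| $2/5$ | $1/4$ | $1/3$ |
| $1/3$ | $1/4$ | $3/10$ |

**Example 1.** For $a=1/2$ we have $\Delta_a=(n\varepsilon)^{1/5}/\sqrt n$. In the range (4), up to logarithms, the parametric error is multiplied by the fifth root of the number of outliers. At $\varepsilon=n^{-1/2}$, both the clean risk and the modulus of continuity are $O(n^{-1/2})$, but the minimax risk is $n^{-2/5+o(1)}$.

## 6 Concluding Remarks

For kernel exponential families, the clean risk controls the contaminated risk, but with a polynomial loss whose exponents we have determined.

Several questions remain. Our estimator uses a least favorable prior and an exponentially long list, and we do not know whether STV learning attains the same bound on every model. We have not shown that the logarithms are necessary when $\Theta$ is a full ball, or that Theorem 5 is sharp when $\varepsilon m<r^2$. The upper bound covers i.i.d. contamination, as in [3], and not an adversary who sees the sample.

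## Appendix A: Proofs for Section 3

### A.1 Tilts of $\nu$

Let $\Phi(\theta)=\int e^{\theta\cdot z}\mathrm d\nu(z)$ and $\mathrm d\nu_\theta=e^{\theta\cdot z}\mathrm d\nu/\Phi(\theta)$. Write $\mathrm{Hel}^2(P,Q)=\sum_x(\sqrt{P(x)}-\sqrt{Q(x)})^2$.

**Lemma 10.** Assume $r^2\le d$.

(a) If $|\theta|\le r$, then $1\le\Phi(\theta)\le2$ and
$$
cI/d\preceq\mathrm{Cov}_{\nu_\theta}(Z)\preceq\mathbb E_{\nu_\theta}ZZ^T\preceq CI/d .
$$

(b) Let $0\le t\le r/\sqrt d$, and let $\sigma,\sigma'\in\{\pm1\}^d$ differ in $h$ coordinates. Then $\Phi(t\sigma)=\Phi(t\sigma')$ and $\mathrm{TV}(\nu_{t\sigma},\nu_{t\sigma'})\ge th/(3d)$. If $h=1$, then $\mathrm{Hel}^2(\nu_{t\sigma},\nu_{t\sigma'})\le t^2/d$.

(c) For such $t$, we have $\nu_{t\sigma}\le(1+t)\nu$ if $r\le1$, and $\mathrm{TV}(\nu_{t\sigma},\nu)\le t$ if $r>1$.

*Proof.* Note that $t\le1$.

Suppose $r\le1$. Then $\Phi(\theta)=d^{-1}\sum_i\cosh\theta_i\in[1,2]$, and $\mathrm d\nu_\theta/\mathrm d\nu\in[1/(2e),e]$. Since $\nu$ is centered with covariance $I/d$, (a) follows. The density of $\nu_{t\sigma}$ at $\pm e_i$ is $1\pm\sigma_i\tanh t$, which gives (c). In (b), the TV distance equals $(h/d)\tanh t$. For $h=1$, the squared Hellinger distance is $2(1-1/\cosh t)/d\le t^2/d$.

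Suppose $r>1$. Then $1\le\Phi(\theta)=\prod_i\cosh(\theta_i/\sqrt d)\le e^{1/2}$. Under $\nu_\theta$, the coordinates are independent with variances in $[1/(d\cosh^21),1/d]$. The mean has squared norm at most $r^2/d^2\le1/d$. This proves (a).

Put $u=t/\sqrt d$, and let $T$ be a sum of $h$ independent uniform signs. By Hölder's inequality, $\mathbb E|T|\ge(\mathbb ET^2)^{3/2}/(\mathbb ET^4)^{1/2}\ge\sqrt{h/3}$. Therefore
$$
\mathrm{TV}(\nu_{t\sigma},\nu_{t\sigma'})=\frac{\mathbb E|\sinh(uT)|}{\cosh^hu}\ge u\sqrt{\frac h{3e}}\ge\frac{th}{3d}.
$$
For $h=1$, the squared Hellinger distance is $2(1-1/\cosh u)\le t^2/d$. Finally, $\chi^2(\nu_{t\sigma},\nu)=(1+\tanh^2u)^d-1\le2t^2$, which gives (c). ∎

### A.2 Proof of Proposition 2

Let $\nu^{\mathrm{in}}_\theta$ be the law of $\gamma Z$ for $Z\sim\nu_{\gamma\theta}$. For $f(x)=\theta\cdot x$,
$$
P_\theta=w_\theta\nu_\theta+(1-w_\theta)\nu_\theta^{\mathrm{in}},\qquad w_\theta=\frac{w\Phi(\theta)}{w\Phi(\theta)+(1-w)\Phi(\gamma\theta)}.
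$$
By Lemma 10(a), $w/2\le w_\theta\le2w$ and $1-w_\theta\ge1/4$.

*Clean data.* Inequality (2), Lemma 10(a) and $w\le\gamma$ give
$$
\mathrm{TV}(P_\theta,P_{\theta'})\le C\gamma|\theta-\theta'|/\sqrt d. \tag{5}
$$
Thus the constant estimator $\widehat\theta=0$ has risk at most $C\delta$.

Put $v=w+\gamma^2$. Conditioning on the sphere shows that $\nabla^2A(\theta)=\mathrm{Cov}_{P_\theta}(X)\succeq cvI/d$ on the ball. Also $\mathbb E_{P_\theta}|X|^2\le2v$. Let $\widehat\theta$ minimize $|\nabla A(\cdot)-\bar X|$ over the ball, where $\bar X$ is the sample mean. Then
$$
\mathbb E|\widehat\theta-\theta|\le\frac{Cd}v\,\mathbb E|\bar X-\nabla A(\theta)|\le\frac{Cd}{\sqrt{vn}}\le\frac{Cd}{\sqrt{wn}}.
$$
By (5), the risk is at most $C\gamma\sqrt{d/(wn)}=C\delta\sqrt{d^{3/2}/(r\varepsilon n)}$.

*Contaminated data.* Define $t$ by $\gamma t=\frac12\min\{\delta,\sqrt{d/n}\}$, so that $t\le r/(2\sqrt d)$. Consider the parameters $t\sigma$ with $\sigma\in\{\pm1\}^d$. The weight $\bar w=w_{t\sigma}$ does not depend on $\sigma$, and $\bar wt\le\varepsilon$. Define
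$$
Q_\sigma=\begin{cases}\dfrac{\bar w(1+t)\nu+(1-\bar w)\nu^{\mathrm{in}}_{t\sigma}}{1+\bar wt},&r\le1,\\[2ex]\bar w\nu+(1-\bar w)\nu^{\mathrm{in}}_{t\sigma},&r>1.\end{cases}
$$
By Lemma 10(c), $Q_\sigma\ge(1-\varepsilon)P_{t\sigma}$ in the first case, and $\mathrm{TV}(Q_\sigma,P_{t\sigma})\le\varepsilon$ in the second.

Only the inner part of $Q_\sigma$ depends on $\sigma$. If $\sigma$ and $\sigma'$ differ in one coordinate, Lemma 10(b) applied at $\gamma t$ gives
$$
\mathrm{TV}(Q_\sigma^{\otimes n},Q_{\sigma'}^{\otimes n})^2\le n\,\mathrm{Hel}^2(Q_\sigma,Q_{\sigma'})\le n\gamma^2t^2/d\le1/4 .
$$
Hence, for uniform $\sigma$, every estimator of a coordinate $\sigma_i$ errs with probability at least $1/4$.

At Hamming distance $h$, the inner sphere alone gives $\mathrm{TV}(P_{t\sigma},P_{t\sigma'})\ge\gamma th/(12d)$. Given $\widehat P$, let $P_{t\widehat\sigma}$ be a nearest member of this finite family. Then $\mathrm{TV}(\widehat P,P_{t\sigma})\ge\frac12\mathrm{TV}(P_{t\widehat\sigma},P_{t\sigma})$. The expected Hamming error is at least $d/4$, so the average risk is at least $\gamma t/96$. ∎

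### A.3 Proof of Theorem 3

Let $c$ and $C$ be the constants of Proposition 2, and put $D=2\kappa/c$. Use the two-sphere model with $D\delta$ in place of $\delta$, and with
$$
d=\left\lfloor\big(r\varepsilon m/(CD)^2\big)^{2/3}\right\rfloor .
$$
Condition (3) holds when $3(CD)^2r^2\le\varepsilon m\le r^2/(8D\delta^3)$. Proposition 2 gives $R_m(0)\le\delta$. It also gives $R_n(\varepsilon)>\kappa\delta$ whenever $n<c^2d/(\kappa\delta)^2$. ∎

## Appendix B: Proofs for Section 4

### B.1 A Dominating Distribution

**Lemma 11.** For every $j\ge0$, there is a probability measure $V_j$ on $\mathcal X^j$ such that $P_f^{\otimes j}\le e^{2r\sqrt j}V_j$ for all $f\in\mathcal H_r$.

*Proof.* The case $j=0$ is trivial. For $j\ge1$ we use online gradient descent [9]. The function $\ell_i(f)=A(f)-f(x_i)$ is convex, and its gradient $\mathbb E_{P_f}k_X-k_{x_i}$ has norm at most $2$. Put $\eta=r/(2\sqrt j)$, $f_1=0$ and $f_{i+1}=f_i-\eta\nabla\ell_i(f_i)$. Then
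$$
\ell_i(f_i)-\ell_i(f)\le\frac{\|f_i-f\|^2-\|f_{i+1}-f\|^2}{2\eta}+2\eta .
$$
Summing over $i$ gives $\prod_ip_f(x_i)\le e^{2r\sqrt j}\prod_ip_{f_i}(x_i)$. Since $f_i$ depends only on $x_1,\dots,x_{i-1}$, the last product is a probability density. ∎

### B.2 Proof of Proposition 4

*Step 1: posteriors.* Fix a prior $\pi$ on $\Theta$. For $s\in\mathcal H$, define a distribution on $\Theta$ by
$$
\pi(g\mid s)\propto\pi(g)\exp\{\langle g,s\rangle-mA(g)\}.
$$
Since $\|g\|\le r$,
$$
\pi(g\mid s)\le e^{2r\|s-s'\|}\,\pi(g\mid s'). \tag{6}
$$
For $X_1,\dots,X_m$ i.i.d. from $P_f$, put $S=\sum_ik_{X_i}$ and
$$
\rho_\pi(f)=\mathbb E\sum_g\pi(g\mid S)\,\mathrm{TV}(P_f,P_g).
$$
If $f\sim\pi$, then $\pi(\cdot\mid S)$ is the posterior. A draw $g$ from it has the same joint law with the data as $f$. The triangle inequality through an arbitrary clean estimator therefore gives
$$
\sum_f\pi(f)\rho_\pi(f)\le2R_m(0). \tag{7}
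$$

*Step 2: the proposal.* Let $q=\min\{1,(r^2/(NL^2))^{1/3}\}$. Given observations $y_1,\dots,y_m$, choose $I\subset\{1,\dots,m\}$ by including each index independently with probability $q\varepsilon$. Draw $x_I=(x_i)_{i\in I}$ from $V_{|I|}$, and put
$$
s(y,I,x_I)=\sum_{i=1}^mk_{y_i}+\frac1q\sum_{i\in I}(k_{x_i}-k_{y_i}).
$$
Finally, draw $g\sim\pi(\cdot\mid s(y,I,x_I))$. Denote the law of $g$ by $G(\cdot\mid y)$. It does not depend on the unknown distribution.

*Step 3: a coupling.* Fix $f\in\Theta$ and $Q$ with $\mathrm{TV}(P_f,Q)\le\varepsilon$. Let $W$ be the normalized minimum of $P_f$ and $Q$. There are probability measures $P^-$ and $P^+$ such that
$$
P_f=(1-\varepsilon)W+\varepsilon P^-,\qquad Q=(1-\varepsilon)W+\varepsilon P^+.
$$
Put each index in a set $B$ independently with probability $\varepsilon$. For $i\notin B$, draw $X_i=Y_i\sim W$. For $i\in B$, draw $X_i\sim P^-$ and $Y_i\sim P^+$ independently. Then $X\sim P_f^{\otimes m}$ and $Y\sim Q^{\otimes m}$. The event $E=\{|B|\le2N\}$ satisfies
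$$
\Pr(E^c)\le e^{-2N}\,\mathbb Ee^{|B|}\le e^{-2L}\le\varepsilon .
$$

Form $J\subset B$ by keeping each index independently with probability $q$, and put $\widetilde S=s(Y,J,X_J)$. Conditionally on $(X,Y,B)$, the vector $\widetilde S$ has mean $S$, and the mean of $\|\widetilde S-S\|^2$ is at most $4|B|/q$. On $E$, Markov's inequality shows that
$$
|J|\le8qN\quad\text{and}\quad\|\widetilde S-S\|^2\le32N/q
$$
hold together with conditional probability at least $1/2$. By (6), for every $g\in\Theta$ and every measurable $\psi\ge0$,
$$
\mathbb E\big[\psi(Y)\mathbf 1_E\,\pi(g\mid S)\big]\le2e^{12r\sqrt{N/q}}\sum_{|I|\le8qN}\mathbb E\big[\psi(Y)\mathbf 1_{\{J=I\}}\,\pi(g\mid\widetilde S)\big]. \tag{8}
$$

*Step 4: change of measure.* Restricted to $\{J=I\}$, the law of $(Y,X_I)$ is a product measure. Its factors are $q\varepsilon\,P^+\otimes P^-$ for $i\in I$, and $Q-q\varepsilon P^+$ for $i\notin I$. We have $P^+\le Q/\varepsilon$ and $P^-\le P_f/\varepsilon$. By Lemma 11, this product is at most
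$$
(q\varepsilon)^{|I|}\,\varepsilon^{-2|I|}\,e^{2r\sqrt{|I|}}\;Q^{\otimes m}\otimes V_{|I|}.
$$
Since $q\varepsilon\le1/2$, the proposal chooses $I$ with probability at least $(q\varepsilon)^{|I|}e^{-2qN}$. Substitute these bounds into (8). As $\psi$ is arbitrary, we obtain
$$
\mathbb E\big[\mathbf 1_E\,\pi(g\mid S)\,\big|\,Y\big]\le e^{K_0}G(g\mid Y)\quad\text{a.s.}, \tag{9}
$$
where $K_0=1+18r\sqrt{N/q}+18qNL$. By the choice of $q$, both $r\sqrt{N/q}$ and $qNL$ are at most $K$. Since $K\ge L\ge1$, we have $K_0\le37K$.

*Step 5: the list.* Draw $M=\lceil Le^{K_0}\rceil$ independent elements from $G(\cdot\mid Y)$. Then $\log M\le CK$. For $u\in[0,1]$, put
$$
\Theta_u=\{g:\mathrm{TV}(P_f,P_g)\le u\},\qquad\alpha=\mathbb E\big[\mathbf 1_E\,\pi(\Theta_u\mid S)\,\big|\,Y\big].
$$
By (9), given $Y$, the list misses $\Theta_u$ with probability at most $e^{-L\alpha}$. By convexity, this is at most $1-\alpha+e^{-L}$. Taking expectations and integrating over $u$ gives
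$$
\mathbb E\min_j\mathrm{TV}(P_f,P_{g_j})\le\rho_\pi(f)+2\varepsilon. \tag{10}
$$
This holds for every $f\in\Theta$ and every admissible $Q$.

*Step 6: removing the prior.* Let $\mathcal C\subset[0,1]^\Theta$ be the convex hull of the vectors $\rho_\pi$. By (7), $\sup_\pi\inf_{\rho\in\mathcal C}\langle\pi,\rho\rangle\le2R_m(0)$. By the finite-dimensional minimax theorem, some $\rho\in\mathcal C$ has all coordinates at most $2R_m(0)+\varepsilon$. Choose the prior at random according to the convex combination that represents $\rho$, and apply (10). ∎

### B.3 Proof of Theorem 5

The embedding of $\mathcal H$ into $L^2(\mu)$ is Hilbert–Schmidt, and hence compact. By (2), $\mathrm{TV}(P_f,P_g)\le e^{2r}\|f-g\|_{L^2(\mu)}$ on $\mathcal H_r$. Thus $\Theta$ contains a finite $\varepsilon$-net $\Theta'$ in TV distance. The clean risk of $\Theta'$ is at most that of $\Theta$, and the sampling distribution is within $2\varepsilon$ of the net point nearest to the target.

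Apply Proposition 4 to $\Theta'$ at level $2\varepsilon$, using the first $m$ observations. Doubling $\varepsilon$ increases $K$ by at most a factor of two. Then apply Lemma 1 to the list, using the remaining $n-m\ge n/2$ observations. The total risk is at most
$$
3\big(2R_m(0)+6\varepsilon\big)+8\varepsilon+C\sqrt{K/n}+\varepsilon .\qquad∎
$$

### B.4 Proof of Proposition 7

Let $D\ge16$ be an integer. Put $t=D^{-1/2}$ and $\varepsilon=D^{-3/2}$, and let $0<\delta\le1/D$. We use the linear kernel on $\mathbb R^{D\times D}$, with standard basis $(e_{il})$.

Half of $\mu$ is uniform on the basis vectors. The other half is the law of $(\delta/t)\sum_l\xi_le_{il}$, where the row $i$ and the signs $\xi_l$ are independent and uniform. All these points have norm at most one. The parameters are the unit vectors
$$
\theta_\sigma=-t\sum_ie_{i\sigma_i},\qquad\sigma\in\{1,\dots,D\}^D.
$$
Their normalizing constant $Z$ does not depend on $\sigma$ and lies in $[1/2,2]$. Each basis vector has mass $p=1/(2D^2Z)$, except that $e_{i\sigma_i}$ has mass $pe^{-t}$.

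*Clean data.* Estimate $\sigma_i$ by the least frequent basis vector in row $i$. By Chernoff's bound, a given competitor occurs no more often than $e_{i\sigma_i}$ with probability at most
$$
\exp\{-mp(1-e^{-t/2})^2\}\le e^{-cm\varepsilon^2}.
$$
A union bound over the at most $D^2$ competitors gives $n(\varepsilon,0)\le CL/\varepsilon^2$.

*Contaminated data.* Raise the mass of each $e_{i\sigma_i}$ to $p$ and renormalize. The added mass is at most $Dpt\le\varepsilon$, so the result $Q_\sigma$ is a Huber contamination. Let $Q_0$ be obtained from $Q_\sigma$ by making the signs $\xi_l$ uniform. It does not depend on $\sigma$, and $\mathrm{KL}(Q_\sigma,Q_0)\le\delta^2$.

For uniform $\sigma$ the coordinates are independent, so their mutual informations with $n$ observations sum to at most $n\delta^2$. If $n\le D\log D/(4\delta^2)$, Fano's inequality shows that the expected Hamming error is at least $D/2$. Parameters at Hamming distance $h$ give distributions at TV distance at least $h\tanh(\delta)/(8D)$. As in A.2, the risk is therefore at least $c\delta$.

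Take $\delta=2\kappa\varepsilon/c$, which is at most $1/D$ for large $D$. Since $D=\varepsilon^{-2/3}$ and $\log D\asymp L$, the claim follows. ∎

## Appendix C: Proofs for Section 5

Write $\Delta=\Delta_a(n,\varepsilon)$ and $m_*=\Delta^{-1/a}$. By direct substitution,
$$
(\varepsilon m_*)^{2/3}=n\Delta^2. \tag{11}
$$

### C.1 Proof of Theorem 8(i)

Here implicit constants may depend on $C_0$ and $r$. We may assume that $r\ge1$, that $n$ is large, and that $\varepsilon\le1/4$. Since $\Delta_a(n,1/n)\le n^{-a}$, we may also assume that $\varepsilon\ge1/n$.

Suppose first that $\varepsilon$ is known. Take $m=\lfloor\min\{m_*,n/2\}\rfloor$ in Theorem 5. Then $R_m(0)\lesssim\Delta+n^{-a}$. By (11),
$$
K\lesssim(\varepsilon m)^{2/3}L^{1/3}+L\le n\Delta^2L^{1/3}+L.
$$
Since $L\lesssim\log n$, the bound follows.

If $\varepsilon$ is unknown, compute this estimator on the first half of the data for each level $2^{-j}$ with $2\le j\le\log_2n$. One of these levels lies in $[\varepsilon,2\varepsilon]$. Select among the estimates by Lemma 1, using the second half. This changes the constants and adds $O(\sqrt{\log\log n/n})$. ∎

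### C.2 Proof of Theorem 8(ii)

*The model.* For integers $i\ge1$ and $j$ with $ai\le j\le i$, put $\beta_i=1/(8i^8)$. Consider the two-sphere model with
$$
r_i=\frac1{2i^2},\qquad\delta_{ij}=\beta_i2^{-ai},\qquad\varepsilon_{ij}=\beta_i2^{-j},\qquad d_{ij}=\big\lceil2^{2(i-j)/3}\big\rceil .
$$
We have $\varepsilon_{ij}\le\delta_{ij}$. Condition (3) holds because $a\ge1/4$ gives
$$
r_i^2\le d_{ij}\le2\cdot2^{2(1-a)i/3}\le2\cdot2^{2ai}\le r_i^2/(4\delta_{ij}^2).
$$
Let $\mu$ be the product of all these base measures, and let
$$
k(x,x')=\sum_{i,j}r_i^2\,x_{ij}\cdot x'_{ij}.
$$
Then $k(x,x)\le\sum_iir_i^2\le1$. The ball $\mathcal H_1$ consists of the functions $\sum_{i,j}\theta_{ij}\cdot x_{ij}$ with $\sum_{i,j}|\theta_{ij}|^2/r_i^2\le1$. For such a function, $P_f=\bigotimes_{i,j}P_{\theta_{ij}}$ with $|\theta_{ij}|\le r_i$.

*Clean data.* Estimate each factor separately. Since $d_{ij}^{3/2}\le3\cdot2^{i-j}$, Proposition 2 bounds the risk of the factor $(i,j)$ by
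$$
C\sqrt{\beta_i/r_i}\;2^{-ai}\min\{1,\sqrt{2^i/n}\}\le Ci^{-3}n^{-a}.
$$
Here we used $\min\{1,\sqrt x\}\le x^a$. The TV distance is subadditive over products, and each $i$ has at most $i$ values of $j$. Summing gives $R_n(0)\le Cn^{-a}$.

*Contaminated data.* Assume (4). Then $m_*\le n$ and $\varepsilon\le m_*^{-a}$, and (11) gives $\varepsilon m_*\ge1$. Put
$$
i=\lceil\log_2m_*\rceil+1,\qquad j=\lceil\log_2(1/\varepsilon)\rceil+1.
$$
These inequalities imply $ai\le j\le i$, and
$$
\varepsilon_{ij}\le\varepsilon,\qquad\delta_{ij}\ge\beta_i\Delta/2,\qquad d_{ij}\ge(\varepsilon m_*/2)^{2/3}\ge n\Delta^2/2 .
$$
Set every parameter other than $\theta_{ij}$ to zero, and contaminate only that factor. The other coordinates are then independent noise with a known law. Taking a marginal does not increase TV distance, so Proposition 2 gives $R_n^{\mathrm{Hub}}(\varepsilon)\ge c\beta_i\Delta$. Since $i\le\log_2n+2$, the claim follows. ∎

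### C.3 Proof of Corollary 9

With $\lambda=a/(3a+1)\le1/5$, we have $\Delta=\varepsilon^\lambda(n^{-b})^{1-\lambda}$. The weighted arithmetic–geometric mean inequality gives $\Delta\sqrt{\log n}\lesssim\varepsilon+n^{-b}\log n$. As $b\le a$, the first claim follows from Theorem 8(i).

For the second claim, $a>1/4$ implies $b<3a-1/2$. We may therefore decrease $b'$ so that $b<b'\le3a-1/2$. Then $\varepsilon=n^{-b'}$ satisfies (4), and $\Delta/n^{-b'}=n^{(1-\lambda)(b'-b)}$ grows faster than $\log^8n$. ∎
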